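\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\ch}{\mathcal{H}}
\DeclareMathOperator{\df}{def}

\title{The Optimal Length of Almost Every\\ Pliable Index Coding Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pliable index coding (PICOD) problem has a server with $m$ messages and a set of clients, each of which knows some of the messages and wants any one that it lacks. The optimal broadcast length has been known exactly only for special families of problems. In this paper we determine it for almost all problems. As $m\to\infty$, for all but a vanishing fraction of the problems on $m$ messages, the optimal length over every field equals the improved decoding-chain bound of Ong et al., and is attained by sending only single messages and differences of two messages. Its value is $m-\log_2 m-\log_2\log_2\log_2 m+O(1)$, and we give it exactly for all $m$ outside a set of density zero. The bound remains tight with high probability when each side-information set occurs independently with probability $p$, for $m^{-O(1)}\le p\le 1-2^{-o(m)}$. We also show that the nesting number $\eta$ of Sowjanya and Krishnan always equals the basic decoding-chain bound, and that for almost all problems it is asymptotically half of the optimal length. Finally, over large enough fields the optimal length never exceeds $m-\lfloor m/(\eta+1)\rfloor$, which is sharp whenever $\lfloor m/(\eta+1)\rfloor+1$ is a prime power.
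\end{abstract}

\section{Introduction}
\emph{Pliable index coding} (PICOD) was proposed by Brahma and Fragouli \cite{BF} as a relaxation of index coding \cite{BK}. A server holds $m$ messages and broadcasts to $n$ clients. Every client already has some of the messages as side-information, and is satisfied by any further message. The central question is how few transmissions satisfy all the clients.

Finding a shortest linear scheme is NP-hard \cite{BF}. General schemes have been obtained from greedy algorithms \cite{SF}, from conflict-free colorings \cite{KMK}, and in terms of the maximum degree of a hypergraph \cite{SSK}. For clients with random side-information and $m$ polynomial in $n$, Song and Fragouli \cite{SF} found the order of the length to be $\Theta(\log n)$. Exact answers are much rarer. Liu and Tuninetti \cite{LT} solved several classes that are invariant under all permutations of the messages. Ong, Vellambi, Kliewer and Sadeghi \cite{OVK,OVKS,OVSK} solved the problems in which at most four side-information sets fail to occur, and some in which the missing sets follow particular nested patterns.

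The works \cite{OVK,OVKS} also gave two converses for arbitrary problems, the decoding-chain bounds $\tau_1$ and $\tau_2$. Looking for a bound that is easier to compute, Sowjanya and Krishnan \cite{SK} introduced the \emph{nesting number} $\eta$. They showed that the optimal length $\beta$ of every problem $\ch$ satisfies
\begin{equation}\label{eq:chain}
\beta(\ch)\ \ge\ \tau_2(\ch)\ \ge\ \tau_1(\ch)\ \ge\ \eta(\ch),
\end{equation}
and evaluated these four quantities for problems with at most three clients and for a class built from nested partitions. This leaves open what the optimal length is for a problem with no special structure, and how much each inequality in \eqref{eq:chain} loses there.

The present work answers both questions. For almost every problem on $m$ messages, as $m\to\infty$, we prove that
\[
\beta=\tau_2=m-\log m-\log\log\log m+O(1),\qquad \tau_1=\eta=\frac m2+O\big(\sqrt{m\log m}\big).
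\]
The equality $\beta=\tau_2$ is exact and covers nonlinear schemes. It comes from a structural fact. Among the patterns of missing clients solved in \cite{OVK} are the \emph{perfectly nested} ones, which arise from a partition of the messages. We show that for almost every problem, the largest pattern of this one kind accounts for everything that any scheme can save.

Our converse uses the rank of an intersection-closed family. This notion, and the bound that it gives, come from the study of set systems with restricted intersections \cite{Fur}. Kupavskii and Terekhov \cite{KT} give a recent treatment, with examples in which the rank bound is not attained. Copies of a fixed lattice in a random family of sets were studied by Kreuter \cite{Kre}. Here the rank grows with $m$, and we must control all intersection-closed families of that rank at once.

Section \ref{sec:model} gives the model. Subsection \ref{sub:known} recalls the bounds in \eqref{eq:chain}, and Subsection \ref{sub:systems} places $\beta$ between two parameters of the missing clients. Subsection \ref{sub:main} contains the main result (Theorem \ref{thm:main}) and the two lemmas behind it. Subsection \ref{sub:nesting} treats the nesting number, for typical problems (Theorem \ref{thm:eta}) and in the worst case (Theorem \ref{thm:worst}). Section \ref{sec:conclusion} lists open questions. The proofs are in the appendices.

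\textit{Notation:} We write $[m]=\{1,\dots,m\}$, and $A\cup j$, $A\setminus j$ for $A\cup\{j\}$, $A\setminus\{j\}$. Logarithms are to base $2$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $m\to\infty$.

\section{System Model and Random PICOD Problems}\label{sec:model}
The server has messages $b_1,\dots,b_m\in\mathbb F_q$. As in \cite{SK}, we identify a client with its side-information set $S\subsetneq[m]$, and a problem with the hypergraph $\ch$ on $[m]$ whose edges are its clients. A proper subset of $[m]$ is \emph{present} if it is a client, and \emph{absent} otherwise.

A \emph{decoding choice} $D$ assigns an index $D(S)\notin S$ to every client $S$. A scheme of length $\ell$ consists of a decoding choice and a map $\mathbb F_q^m\to\mathbb F_q^\ell$, not necessarily linear, such that for every client $S$ the codeword and $(b_i)_{i\in S}$ determine $b_{D(S)}$. The least length of a scheme is $\beta_q(\ch)$, and $\beta(\ch)=\min_q\beta_q(\ch)$.

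In the random problem $\ch(m,p)$, each proper subset of $[m]$ is present independently with probability $p$. Thus $\ch(m,1/2)$ is uniform over all problems on $m$ messages. We put
\[
\lambda=\log\frac1{1-p},
\]
so that $N$ given sets are all absent with probability $2^{-\lambda N}$.

\section{The Optimal Length of Almost All Problems}

\subsection{The converses from \cite{OVK,OVKS,SK}}\label{sub:known}
Given $D$, a \emph{decoding chain} grows a set $X$ from $\emptyset$ to $[m]$, one index at a time. If $X$ is present, then $D(X)$ must be added, and the step is a \emph{hit}. If $X$ is absent, any new index may be added, and the step is a \emph{skip}. The bound $\tau_1(\ch)$ is the minimum over $D$ of the largest number of non-skip steps in a chain \cite{OVK}. The bound $\tau_2(\ch)$ is defined in the same way with one more move allowed \cite{OVKS}: at an absent $X$, we may add $D(S)$ for a client $S\subseteq X$ with $D(S)\notin X$, and this is not a skip. We use the result of \cite{OVKS} (also \cite[Theorem 1]{OVSK}) that $\beta_q(\ch)\ge\tau_2(\ch)$ for every $q$.

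A \emph{nested collection} of length $L$ \cite{SK} is a list $\mc S_1,\dots,\mc S_L$ of nonempty families of clients such that, whenever $i<L$, $S\in\mc S_i$ and $j\notin S$, some member of $\mc S_{i+1}$ contains $S\cup j$. The nesting number $\eta(\ch)$ is the greatest such length.

\subsection{Absent systems and partition families}\label{sub:systems}
\begin{definition}
An \emph{absent system} of $\ch$ is a family of absent sets that is closed under pairwise intersection. Its \emph{rank} is the least size of a subset of $[m]$ contained in none of its members. We denote by $\rho(\ch)$ the largest rank of an absent system.
\end{definition}

\begin{definition}
Let $B_0,B_1,\dots,B_s$ partition $[m]$, where only $B_0$ may be empty. The $2^s-1$ sets
\[
B_0\cup\bigcup_{i\in I}B_i,\qquad I\subsetneq[s],
\]
form a \emph{partition family of order $s$}. We denote by $\pi(\ch)$ the largest order of a partition family all of whose members are absent.
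\end{definition}

Partition families are the perfectly nested patterns of \cite{OVK}. One of order $s$ contains one of each smaller order, obtained by merging blocks into $B_0$. The next lemma recasts the chains and the code of \cite{OVK,OVKS} in these terms (proof in Appendix \ref{app:sandwich}).

\begin{lemma}\label{lem:sandwich}
For every $\ch$ and $q$, we have $m-\rho(\ch)\le\tau_2(\ch)\le\beta_q(\ch)\le m-\pi(\ch)$. Length $m-\pi(\ch)$ is achieved by a scheme in which each transmission is a message or a difference of two messages.
\end{lemma}

\begin{example}
Let $m=4$, and let the absent sets be $\{1\}$, $\{1,2,3\}$ and $\{1,4\}$. They form the partition family with $B_0=\{1\}$, $B_1=\{2,3\}$ and $B_2=\{4\}$. Hence $\rho=\pi=2$, and the transmissions $b_1$ and $b_2-b_3$ are optimal.

The two ends of Lemma \ref{lem:sandwich} need not meet. Let $2\le s<m$, and let the absent sets be all sets of size less than $s$. Then $\rho=s$, and an MDS code of length $m-s$ is optimal. However, $\pi<s$. \hfill$\blacksquare$
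\end{example}

\subsection{The main result}\label{sub:main}
There are roughly $(s+1)^m$ partition families of order $s$, and each is absent in $\ch(m,p)$ with probability $2^{-\lambda(2^s-1)}$. We therefore define
\[
\Phi(s)=m\log(s+1)-\lambda(2^s-1),\qquad s^*=\max\{s\in\mathbb Z_{\ge0}:\Phi(s)\ge0\}.
\]
Our main result is the following (proof in Appendix \ref{app:main}).

\begin{theorem}\label{thm:main}
Fix $C>0$, and let $p=p(m)$ satisfy $p\ge m^{-C}$ and $\lambda=o(m)$. Then w.h.p.\ the problem $\ch=\ch(m,p)$ has both of the following properties.
\begin{enumerate}
\item For every $q$, \ $\beta_q(\ch)=\tau_2(\ch)=m-\rho(\ch)=m-\pi(\ch)$.
\item $\pi(\ch)\in\{s^*-1,s^*\}$, and $\pi(\ch)=s^*$ if $\Phi(s^*)\ge\sqrt m$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:half}
All but an $o(1)$ fraction of the PICOD problems on $m$ messages satisfy
\[
\beta(\ch)=\beta_2(\ch)=\tau_2(\ch)=m-\log m-\log\log\log m+O(1).
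\]
As $m\to\infty$ outside a set of integers of density zero, all but an $o(1)$ fraction satisfy
\[
\beta(\ch)=m-\max\{s:\ 2^s-1\le m\log(s+1)\}.
\]
\end{corollary}

Theorem \ref{thm:main} rests on two lemmas. The first locates $\pi$ by a moment computation (Appendix \ref{app:moments}). The second is the main technical step (Appendix \ref{app:rigid}). Throughout, $s_0=2^{101}$.

\begin{lemma}\label{lem:moments}
Fix $C>0$, let $m$ be sufficiently large, and let $1\le s\le C\log m$. In $\ch(m,p)$:
\begin{enumerate}
\item if $\Phi(s)\le0$, then $\Pr[\pi\ge s]\le1/s!$;
\item if $\Phi(s)\ge\sqrt m$, then $\Pr[\pi<s]\le2^{-m^{1/3}}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:rigid}
Fix $C>0$, let $m$ be sufficiently large, and let $s_0\le s\le C\log m$. Suppose that
\begin{equation}\label{eq:near}
\lambda(2^s-1)\ge0.9\,m\log(s+1).
\end{equation}
Then, with probability at least $1-5\cdot2^{-m}$, every absent system of $\ch(m,p)$ of rank at least $s$ contains a partition family of order $s$.
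\end{lemma}

The idea behind Lemma \ref{lem:rigid} is that $N$ sets are unlikely to be all absent if they can be described in far fewer than $\lambda N$ bits. A system of rank $s$ always has $s$ members with $2^s-1$ distinct intersections. Describing these members may take $sm$ bits, so for $p=1/2$ this gives only $\rho\le\log m+\log\log m+O(1)$. We instead construct a subfamily in which a longer description forces many more intersections. If it has $K2^s-1$ intersections, then about $m\log(16sK^4)$ bits describe it. Moreover $K\ge5/4$ unless the system contains a partition family of order $s$. For large $s$, the factor $5/4$ outweighs the extra description length.

Both lemmas apply when equality holds in \eqref{eq:near}. This lets us follow a problem as its clients arrive (proof in Appendix \ref{app:main}).

\begin{corollary}\label{cor:process}
Fix $C>0$, and add the $2^m-1$ possible clients one at a time in a uniformly random order. W.h.p., at every step at which $s_0\le\pi\le C\log m$, we have $\beta_q=\tau_2=m-\pi$ for all $q$.
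\end{corollary}

\begin{remark}
The proof of Lemma \ref{lem:sandwich} shows that a scheme over any alphabet of size $q$ needs at least $q^{m-\rho}$ codewords. So vector codes and fractional lengths do not improve on Theorem \ref{thm:main}. The theorem is asymptotic: we have not optimized $s_0$, and the proof of exact equality needs $m$ to be extremely large.
\end{remark}

\subsection{How tight is the nesting number?}\label{sub:nesting}
We first show that the last inequality in \eqref{eq:chain} is always an equality. The results of this subsection are proved in Appendices \ref{app:eta} and \ref{app:worst}.

\begin{lemma}\label{lem:equal}
For every problem $\ch$ with $n$ clients, $\tau_1(\ch)=\eta(\ch)$, and this value can be computed in $O(mn^2)$ steps.
\end{lemma}

\begin{theorem}\label{thm:eta}
For fixed $p\in(0,1)$, w.h.p.\ $\eta(\ch(m,p))=m/2+O(\sqrt{m\log m})$.
\end{theorem}

Thus the nesting number typically certifies half of the optimal length, and the one extra move in the definition of $\tau_2$ recovers all of the rest. The next theorem limits how loose the nesting number can be on any problem.

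\begin{theorem}\label{thm:worst}
For every $\ch$ and every prime power $q\ge m$,
\[
\beta_q(\ch)\le m-\Big\lfloor\frac m{\eta(\ch)+1}\Big\rfloor .
\]
If $1\le L<m$ and $\lfloor m/(L+1)\rfloor+1$ is a prime power, then some problem on $m$ messages has $\eta\le L$ and $\beta=m-\lfloor m/(L+1)\rfloor$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}
We have found the optimal length of almost every PICOD problem. The improved decoding-chain bound is almost always exact, a binary scheme built from a partition of the messages almost always meets it, and the nesting number almost always gives asymptotically half of it. Two ranges of $p$ remain open. When an exponentially small fraction of the sets is absent, $s^*$ is bounded, and one would need a version of Lemma \ref{lem:rigid} for small $s$. When $p$ is smaller than every fixed power of $1/m$, the counting in Appendix \ref{app:rigid} would have to be strengthened. This second range includes problems with polynomially many clients.

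\appendices

\section{Proof of Lemma \ref{lem:sandwich}}\label{app:sandwich}
Fix a decoding choice $D$. Call $X\subseteq[m]$ \emph{closed} if $D(S)\in X$ for every client $S\subseteq X$. An intersection of closed sets is closed, and no client is closed. So the proper closed sets form an absent system, and some set $G$ with $|G|\le\rho(\ch)$ lies in none of them.

Build a chain as follows. If the current set $X$ is not closed, a non-skip move is available, and we make it. If $X\ne[m]$ is closed, we skip an element of $G\setminus X$. There are at most $|G|$ skips. As $D$ was arbitrary, $\tau_2\ge m-\rho$. Along this chain, the codeword of any scheme with decoding choice $D$, together with the skipped messages, determines all the messages. Such a scheme therefore has at least $q^{m-\rho}$ codewords. The inequality $\tau_2\le\beta_q$ is from \cite{OVKS}.

Now take an absent partition family with blocks $B_0,\dots,B_s$. Send $b_v$ for every $v\in B_0$. For each $i\in[s]$, fix $u_i\in B_i$ and send $b_v-b_{u_i}$ for every $v\in B_i\setminus u_i$. The length is $m-s$. A client is neither $[m]$ nor a member of the family. So it either lacks a message of $B_0$, which it receives, or knows some but not all of a block $B_i$ with $i\ge1$, in which case it recovers that whole block.

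\section{Proof of Lemma \ref{lem:moments}}\label{app:moments}
There are at most $(s+1)^m/s!$ partition families of order $s$. The union bound gives $\Pr[\pi\ge s]\le2^{\Phi(s)}/s!$, which proves part 1.

For part 2, let $w=\lfloor m/(s+1)\rfloor$ and $m'=(s+1)w\ge m-s$. Let $\mc P$ be the set of ordered partitions $P=(B_0,\dots,B_s)$ of $[m']$ into blocks of size $w$. The central multinomial coefficient is the largest, so
\[
|\mc P|\ge(s+1)^{m'}/(m+1)^{s+1}.
\]
Let $\mc U(P)$ be the set of all unions of $B_1,\dots,B_s$. The complements in $[m]$ of its nonempty members form a partition family of order $s$. Let $Z$ count the $P\in\mc P$ for which this family is absent.

For $P,P'\in\mc P$, the family $\mc U(P)\cap\mc U(P')$ is closed under unions and differences. It therefore consists of all unions of $j$ disjoint nonempty \emph{atoms}, for some $0\le j\le s$, and the two partition families share $2^j-1$ members. For a fixed $P$, let $n_j$ be the number of $P'$ that give $j$ atoms. By symmetry, $n_j$ does not depend on $P$. Chebyshev's inequality gives
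\begin{equation}\label{eq:var}
\Pr[Z=0]\le\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\sum_{j=1}^s\frac{n_j}{|\mc P|}\,2^{\lambda(2^j-1)}.
\end{equation}

To bound $n_j$, first specify which atom, if any, contains each of $B_1,\dots,B_s,B'_1,\dots,B'_s$. There are at most $(s+1)^{2s}$ ways to do so. This divides $[m']$ into $j+1$ cells, namely the atoms and the remainder. Cell $l$ consists of $a_l\ge1$ specified blocks of $P'$, where $\sum_l(a_l-1)=s-j$. At most $\prod_la_l^{a_lw}$ choices of $P'$ remain. By convexity, $a\log a\le\frac{a-1}s(s+1)\log(s+1)$ for $1\le a\le s+1$. Hence
\[
n_j\le(s+1)^{2s}(s+1)^{m'(1-j/s)}.
\]
Convexity also gives $2^j-1\le(j/s)(2^s-1)$. So the $j$th term of \eqref{eq:var} is at most
\[
(s+1)^{3s}(m+1)^{s+1}\,2^{-(j/s)\Phi(s)}\le2^{O(\log^2m)-\sqrt m/(C\log m)}.
\]
The sum of these $s$ terms is at most $2^{-m^{1/3}}$ for large $m$.

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}
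We use two standard results.
\begin{itemize}
\item \emph{Sauer--Shelah lemma} \cite{Sau}. If $\mc M\subseteq\{0,1\}^M$ has more than $(M+1)^d$ members, then there is a set of more than $d$ coordinates on which $\mc M$ realizes every pattern.
\item \emph{Shearer's inequality} \cite{CGFS}. Let $\xi$ be a random vector with finitely many values, and let $\mathsf H$ denote entropy. If a random set $R$ of coordinates contains each coordinate with probability at least $\alpha$, then $\mathbb E_R\,\mathsf H(\xi_R)\ge\alpha\,\mathsf H(\xi)$.
\end{itemize}
For a family $\mc C$ of subsets of $[m]$, let $N(\mc C)$ be the number of distinct sets that are intersections of one or more of its members. The \emph{type} of $x\in[m]$ is $\{A\in\mc C:x\in A\}$, and $T(\mc C)$ is the number of distinct types. Throughout this appendix, $k=\lceil m^{1/6}\rceil$.

\subsection{Counting families with few intersections}
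The following count is in the spirit of those for hereditary graph properties \cite{ABBM}. Its proof uses dependent random choice \cite{FS}.

\begin{lemma}\label{lem:count}
For every $c>0$ there is $\gamma\in(0,1/6)$ such that, for large $m$, at most $2^{km^{1-\gamma}}$ lists $(A_1,\dots,A_k)$ of subsets of $[m]$ satisfy $N(\{A_1,\dots,A_k\})\le m^c$.
\end{lemma}

\begin{IEEEproof}
Put $t=\lfloor8c\rfloor+1$, $h=2(t+1)$, $\gamma=1/(48h)$ and $\delta=m^{-2\gamma}$. View the lists in question as a set $\mc M$ of $k\times m$ incidence matrices, and suppose that $|\mc M|>2^{km^{1-\gamma}}$. For large $m$ this exceeds $(km+1)^{\delta km}$. So $\mc M$ realizes every pattern on some set $\Omega\subseteq[k]\times[m]$ of at least $\delta km$ positions. We regard $\Omega$ as a bipartite graph between rows and columns.

Choose $h$ columns independently and uniformly, and let $Q$ be the set of rows adjacent to all of them. By Jensen's inequality, $\mathbb E|Q|\ge\delta^hk\ge m^{1/8}$. Call a set of $t+1$ rows \emph{bad} if it has fewer than $\sqrt m$ common neighbors. The expected number of bad subsets of $Q$ is at most $k^{t+1}m^{-h/2}\le1$. Deleting one row from each bad subset, we obtain for some choice of columns a set $Q'$ of at least $m^{1/8}-1$ rows with no bad subset.

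Fill the positions of $\Omega$ with independent fair bits. Consider a $t$-set $I\subseteq Q'$ and a row $r\in Q'\setminus I$. The probability that no common neighbor of $I\cup r$ has $1$ in all rows of $I$ and $0$ in row $r$ is at most $(1-2^{-t-1})^{\sqrt m}$. There are at most $k^{t+1}$ pairs $(I,r)$, so some filling provides such a column for every pair.

Take a list in $\mc M$ that agrees with this filling. For every $t$-set $I\subseteq Q'$ and $r\in Q'$, we have $\bigcap_{i\in I}A_i\subseteq A_r$ if and only if $r\in I$. These intersections are therefore distinct. Their number is $\binom{|Q'|}t$, which exceeds $m^c$ for large $m$ because $t>8c$. This is a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:events}
Fix $C>0$, and let $\gamma$ be given by Lemma \ref{lem:count} for $c=C+2$. Let $m$ be large and $\lambda\ge m^{-C}$. With probability at least $1-5\cdot2^{-m}$, every nonempty subfamily $\mc C$ of every absent system of $\ch(m,p)$ satisfies the following, where $g=|\mc C|$, $N=N(\mc C)$ and $T=T(\mc C)$:
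\begin{align}
\lambda N&\le2gm,\label{eq:a}\\
\lambda N&\le m\log T+2gT+m,\label{eq:b}\\
\lambda N&\le2km^{1-\gamma}\quad\text{if }g\le k.\label{eq:c}
\end{align}
\end{lemma}

\begin{IEEEproof}
A given family $\mc C$ of proper subsets lies in an absent system only if its $N$ intersections are absent, which has probability $2^{-\lambda N}$.

There are at most $2^{gm}$ families with $g$ members. So \eqref{eq:a} fails with probability at most $\sum_{g\ge1}2^{-gm}\le2\cdot2^{-m}$.

A family with $g$ members and $T$ types is specified by $T$ vectors in $\{0,1\}^g$ and an assignment of one of them to each $x\in[m]$. There are at most $2^{gT}T^m$ such families. So \eqref{eq:b} fails with probability at most $\sum_{g,T\ge1}2^{-gT-m}\le2\cdot2^{-m}$.

A family with $g\le k$ that satisfies \eqref{eq:a} has $N\le m^{C+2}$. Repeating members turns it into a list of length $k$, so by Lemma \ref{lem:count} there are at most $2^{km^{1-\gamma}}$ such families. The probability that one of them violates \eqref{eq:c} and lies in an absent system is at most $2^{-km^{1-\gamma}}\le2^{-m}$.
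\end{IEEEproof}

\subsection{Finding the partition family}
By \eqref{eq:near} we have $\lambda2^s\ge m$, and hence $\lambda\ge m^{-C}$. We may thus assume \eqref{eq:a}--\eqref{eq:c}. The rest of the proof is deterministic.

Let $\mc L$ be an absent system of rank $r\ge s$. Call a set \emph{covered} if it is contained in a member of $\mc L$. We may assume that $r=s$. Otherwise, fix $r-s$ elements of an uncovered $r$-set and keep only the members that contain them. This leaves an absent system of rank exactly $s$.

So every set of size less than $s$ is covered, and some set $G=\{v_1,\dots,v_s\}$ is not. Define the \emph{defect} of $A\subseteq[m]$ by
\[
\df(A)=\{i\in[s]:v_i\notin A\}.
\]
The defect of an intersection is the union of the defects. For each $i$, choose $F_i\in\mc L$ containing $G\setminus v_i$. Since $G$ is uncovered, $\df(F_i)=\{i\}$. For nonempty $J\subseteq[s]$, the set $F_J=\bigcap_{i\in J}F_i$ lies in $\mc L$ and has defect $J$.

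If the sets $B_i=[m]\setminus F_i$ are pairwise disjoint, then the sets $F_J$ form a partition family of order $s$, with $B_0=F_{[s]}$, and we are done. We therefore assume that
\begin{equation}\label{eq:xstar}
\text{some $x^*\in[m]$ lies outside at least two of the sets $F_i$,}
\end{equation}
and derive a contradiction in five steps.

\textit{Step 1: Every message has a star.} A \emph{star for $x$ with center $j\in[s]$} is a list $(A_i)_{i\in[s]\setminus j}$ of members of $\mc L$ such that
\[
x\in A_i\quad\text{and}\quad\df(A_i)\setminus j=\{i\}\qquad\text{for all }i\ne j.
\]
Suppose first that $(G\setminus v_j)\cup x$ is uncovered for some $j$. For $i\ne j$, the set $(G\setminus\{v_i,v_j\})\cup x$ has size less than $s$, so it lies in some $A_i\in\mc L$. By the choice of $j$, we have $v_i\notin A_i$. This gives a star with center $j$. If there is no such $j$, we take $j=1$ and let $A_i$ be a member containing $(G\setminus v_i)\cup x$, which has defect $\{i\}$. For each $x$, fix one star and denote its center by $j(x)$.

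For any star $(A_i)$ for $x$ with center $j$, and any $a\ne j$, consider the sets
\begin{equation}\label{eq:YI}
A_I=\bigcap_{i\in I}A_i,\qquad a\in I\subseteq[s]\setminus j.
\end{equation}
They are distinct, because $\df(A_I)\setminus j=I$. So there are $2^{s-2}$ of them, and each contains $x$ and misses $v_a$.

\textit{Step 2: A small subfamily has a star for every message.} Start with empty families $\mc C_1,\dots,\mc C_s$, and consider $x=1,\dots,m$ in turn. If $\mc C_{j(x)}$ already contains a star for $x$ with center $j(x)$, do nothing. Otherwise add the members of the fixed star for $x$ to $\mc C_{j(x)}$, and call this an \emph{insertion}. At each moment, let
\[
\mc C=\{F_1,\dots,F_s\}\cup\mc C_1\cup\dots\cup\mc C_s .
\]

We claim that an insertion into $\mc C_j$ increases $N(\mc C_j)$ by at least $2^{s-2}$. Every $A\in\mc C_j$ has $|\df(A)\setminus j|=1$. Thus, when $x$ causes an insertion, there is an index $a\ne j$ such that no old member of $\mc C_j$ contains $x$ and misses $v_a$. No intersection of old members can then contain $x$ and miss $v_a$. So the $2^{s-2}$ sets \eqref{eq:YI} are all new, as claimed.

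Suppose that the number of insertions reaches $\lfloor k/s\rfloor-1$, which is at least $k/(2s)$ for large $m$. At that moment $|\mc C|\le k$, and some $\mc C_j$ has received at least $k/(2s^2)$ insertions. Since $\lambda2^s\ge m$ and $s\le C\log m$,
\[
\lambda N(\mc C)\ge\lambda\,2^{s-2}\,\frac k{2s^2}\ge\frac{km}{8s^2}>2km^{1-\gamma},
\]
contrary to \eqref{eq:c}. Hence the final family $\mc C$ has $g\le k$ members. It contains a star with center $j(x)$ for every $x$, and each of its members has a defect of size at most $2$. From now on, write
\[
N=N(\mc C),\qquad T=T(\mc C),\qquad K=(N+1)/2^s .
\]

\textit{Step 3: $K\ge5/4$.} By \eqref{eq:xstar}, there is $a\ne j(x^*)$ with $x^*\notin F_a$. Form the sets \eqref{eq:YI} from a star for $x^*$ in $\mc C$ with center $j(x^*)$. None of them is a set $F_J$, since any $F_J$ that misses $v_a$ has $a\in J$ and so misses $x^*$ as well. Therefore $N\ge2^s-1+2^{s-2}$.

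\textit{Step 4: $T\le16sK^4$.} By the pigeonhole principle, there is a set $W$ of at least $T/s$ messages with distinct types and the same center $j$. For $J\subseteq[s]$ with $j\in J$, and for $x\in W$, define
\[
\mc C(J)=\{A\in\mc C:\df(A)\subseteq J\},\qquad \mc C(J,x)=\{A\in\mc C(J):x\in A\}.
\]
Let $Y(J,x)$ be the intersection of the members of $\mc C(J,x)$, or $[m]$ if there are none. It takes at most $N+1$ values.

The set $Y(J,x)$ determines both $J$ and $\mc C(J,x)$. Indeed, for each $i\in J\setminus j$, the member $A_i$ of the star for $x$ in $\mc C$ lies in $\mc C(J,x)$. Hence $J\setminus j\subseteq\df(Y(J,x))\subseteq J$, which gives $J=\df(Y(J,x))\cup j$. Further, a set $A\in\mc C(J)$ contains $x$ if and only if it contains $Y(J,x)$. Writing $t_J$ for the number of distinct families $\mc C(J,x)$ with $x\in W$, we conclude that
\[
N+1\ge\sum_{J\ni j}t_J=2^{s-1}\,\mathbb E\,t_J,
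\]
where $J$ is uniform among the subsets of $[s]$ that contain $j$.

Let $\xi\in\{0,1\}^{\mc C}$ be the type of a uniform element of $W$, so that $\mathsf H(\xi)=\log|W|$. Its restriction to the coordinates $\mc C(J)$ takes $t_J$ values. Each $A\in\mc C$ lies in $\mc C(J)$ with probability at least $1/4$, because $|\df(A)|\le2$. By the inequalities of Jensen and Shearer,
\[
\log\mathbb E\,t_J\ge\mathbb E\log t_J\ge\tfrac14\log|W|.
\]
Thus $2K\ge(T/s)^{1/4}$, as required.

\textit{Step 5: The contradiction.} We have $N=K2^s-1\ge K(2^s-1)$, so \eqref{eq:near} gives
\begin{equation}\label{eq:gain}
\lambda N\ge0.9\,Km\log s.
\end{equation}
Comparing this with \eqref{eq:a} and using $g\le k$, we get $K\le k$. Step 4 then gives $2gT\le32sk^5\le m$ for large $m$. Now \eqref{eq:b} and Step 4 yield
\[
\lambda N\le m\,(\log s+4\log K+6).
\]
Together with \eqref{eq:gain}, this implies $(0.9K-1)\log s\le4\log K+6\le10K$. By Step 3, $0.9K-1\ge K/10$. Hence $\log s\le100$, which contradicts $s\ge s_0$. This proves Lemma \ref{lem:rigid}.

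\section{Proofs of Theorem \ref{thm:main} and Corollaries \ref{cor:half} and \ref{cor:process}}\label{app:main}
\textit{Theorem \ref{thm:main}.} Since $\lambda=o(m)$, we have $s^*\to\infty$. Since $\lambda\ge p\ge m^{-C}$, we have $s^*=O(\log m)$. So the values $s^*-1$, $s^*$ and $s^*+1$ lie in the ranges of Lemmas \ref{lem:moments} and \ref{lem:rigid}, for a suitable constant. By Lemma \ref{lem:sandwich}, $\pi\le\rho$ always holds, and part 1 follows once $\rho=\pi$.

As $\Phi(s^*+1)<0$, Lemma \ref{lem:moments} gives $\pi\le s^*$ w.h.p. Condition \eqref{eq:near} holds for $s^*+1$, so Lemma \ref{lem:rigid} then gives $\rho\le s^*$ w.h.p.

If $\Phi(s^*)\ge\sqrt m$, then $\pi\ge s^*$ w.h.p.\ by Lemma \ref{lem:moments}. Hence $\rho=\pi=s^*$.

Suppose instead that $\Phi(s^*)<\sqrt m$. Then \eqref{eq:near} holds for $s^*$, so w.h.p.\ $\rho=s^*$ implies $\pi=s^*$. Also $\lambda(2^{s^*-1}-1)\le\frac12m\log(s^*+1)$, whence
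\[
\Phi(s^*-1)\ge m\log s^*-\tfrac12m\log(s^*+1)\ge\sqrt m .
\]
So $\pi\ge s^*-1$ w.h.p. It follows that $\rho=\pi\in\{s^*-1,s^*\}$.

\textit{Corollary \ref{cor:half}.} For $p=1/2$ we have $\lambda=1$ and $2^{s^*}=\Theta(m\log s^*)$. Hence $s^*=\log m+\log\log\log m+O(1)$. For a given $s\ge1$, at most $\sqrt M+1$ integers $m\le M$ satisfy $0\le m\log(s+1)-(2^s-1)<\sqrt m$. Only $O(\log M)$ values of $s^*$ occur for $m\le M$. So $\Phi(s^*)\ge\sqrt m$ for all but $O(\sqrt M\log M)$ integers $m\le M$.

\textit{Corollary \ref{cor:process}.} Give each proper subset an independent arrival time, which exceeds $\lambda$ with probability $2^{-\lambda}$. The sets arrive in a uniformly random order, and the problem at time $\lambda$ is $\ch(m,1-2^{-\lambda})$. For $s_0\le s\le(C+1)\log m$, let $\lambda_s$ give equality in \eqref{eq:near}. By a union bound, w.h.p.\ the following holds for all these $s$: at time $\lambda_s$ we have $\pi\ge s$ (Lemma \ref{lem:moments}), and the conclusion of Lemma \ref{lem:rigid} is true.

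Before time $\lambda_s$ we then have $\pi\ge s$. An absent system at a later time was also an absent system at time $\lambda_s$, so it contains a partition family of order $s$ if its rank is at least $s$. Thus $\rho\ge s$ implies $\pi\ge s$ at all times. Taking $s=\pi+1$ gives $\rho=\pi$.

\section{Proofs of Lemma \ref{lem:equal} and Theorem \ref{thm:eta}}\label{app:eta}
\textit{Lemma \ref{lem:equal}.} For $X\subseteq[m]$ and clients $S$, define by downward recursion on size
\[
f(X)=\max\{d(S):S\supseteq X\text{ is a client}\},\qquad d(S)=1+\min_{j\notin S}f(S\cup j),
\]
where an empty maximum is $0$. Let $D^*(S)$ be an index attaining the minimum. Each $d(S)$ is found in $O(mn)$ steps from the values at larger clients. We show that $\eta$ and $\tau_1$ both equal $f(\emptyset)$.

In a nested collection of length $L$, downward induction on $i$ shows that every $S\in\mc S_i$ has $d(S)\ge L-i+1$. Conversely, for $L=f(\emptyset)$, the families $\mc S_i=\{S:d(S)\ge L-i+1\}$ form a nested collection. So $\eta=f(\emptyset)$.

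Under $D^*$, successive hits at $S$ and $S'$ satisfy $S'\supseteq S\cup D^*(S)$, and hence $d(S')\le d(S)-1$. So $\tau_1\le f(\emptyset)$.

The reverse inequality is the bound of \cite{SK}, for which we give a direct argument. Let $f(X)>0$, and let $S\supseteq X$ attain $f(X)$. Adding $j\in S\setminus X$ to $X$ leaves $f$ unchanged. Adding $j\notin S$ gives $f(X\cup j)\ge f(S\cup j)\ge f(X)-1$. For any $D$, a hit thus lowers $f$ by at most $1$. At an absent $X$ we have $S\ne X$, so we can skip without lowering $f$. Since $f([m])=0$, the resulting chain has at least $f(\emptyset)$ hits.

\textit{Theorem \ref{thm:eta}.} Call $X\subsetneq[m]$ \emph{mixed} if, among the sets $X\cup j$ with $j\notin X$, at least one is present and at least one is absent. Let $\theta=\max\{p,1-p\}$. A set $X$ with $|X|\le m-2$ fails to be mixed with probability at most $2\theta^{m-|X|}$, and these events are independent for sets of distinct sizes.

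There are at most $(u+1)^m$ sequences $X_1\subsetneq\dots\subsetneq X_u$. So the probability that some such sequence consists of non-mixed sets of size at most $m-2$ is at most $(u+1)^m2^u\theta^{u^2/2}$. This is $o(1)$ for $u=\lceil c\sqrt{m\log m}\,\rceil$ with $c=c(p)$ large. Allowing for one set of size $m-1$, w.h.p.\ every decoding chain passes through at most $u$ proper subsets that are not mixed.

Choose $D$ so that $S\cup D(S)$ is absent for every mixed client $S$. In any chain, all but at most $u$ hits are then followed by a skip. Hence $\tau_1\le(m+u)/2$. Conversely, for any $D$, we may always skip from a mixed absent set to a present set. Then all but at most $u$ skips are followed by a hit, so $\tau_1\ge(m-u)/2$. Lemma \ref{lem:equal} completes the proof.

\section{Proof of Theorem \ref{thm:worst}}\label{app:worst}
Let $\sigma=\lfloor m/(\eta+1)\rfloor$, and take $f$ and $D^*$ from Appendix \ref{app:eta}. Start with $X=\emptyset$. While some client $S\supseteq X$ has $|S\setminus X|<\sigma$, replace $X$ by $S\cup D^*(S)$. Each replacement lowers $f(X)$ by at least $1$ and increases $|X|$ by at most $\sigma$. So the process stops with $|X|\le\eta\sigma\le m-\sigma$.

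Send the messages in $X$ uncoded. Then send $m-|X|-\sigma$ combinations of the other messages, given by a Vandermonde matrix with distinct nodes. A client that does not contain $X$ receives a new message directly. A client that contains $X$ lacks at most $m-|X|-\sigma$ messages, and solves for all of them. The length is $m-\sigma$.

For the second claim, let $r=\lfloor m/(L+1)\rfloor+1$ be a power of a prime $\nu$. Let the clients be all $S\subsetneq[m]$ with $r\mid m-|S|$. They have $\lfloor m/r\rfloor\le L$ different sizes, so $\eta\le L$. By the first claim and Lemma \ref{lem:sandwich}, it suffices to show that $\rho<r$. We use the congruence argument of Frankl and Wilson \cite{FW}.

Suppose that $\mc L$ is an absent system of rank at least $r$. For every set $V$ with $|V|<r$,
\[
1=1-\prod_{A\in\mc L}\big(1-\mathbf 1[V\subseteq A]\big)=\sum_{A\in\mc L}\mu_A\,\mathbf 1[V\subseteq A].
\]
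Here the $\mu_A$ are integers that do not depend on $V$, obtained by expanding the product and using closure under intersection. Summing over all $V$ of size $i<r$ gives $\binom mi=\sum_A\mu_A\binom{|A|}i$. Hence $\varphi(m)=\sum_A\mu_A\varphi(|A|)$ for every polynomial $\varphi$ of degree less than $r$.

Take $\varphi(y)=\binom{m-y-1}{r-1}$, so that $\varphi(m)=\pm1$. For each $A\in\mc L$, the positive integer $m-|A|$ is not divisible by $r$. By Lucas' theorem, $\nu$ divides $\varphi(|A|)$. Thus $\nu$ divides $\pm1$, a contradiction.

\end{document}
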